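# Forests of trees with hyperplanes are exponentially less powerful than neural networks, whatever their leaf values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A neural network can be transformed into a decision tree with hyperplane splits, but the tree may be exponentially large. We prove that ensembles do not remove this cost. We give a classification problem in $[0,1]^d$, with classes an inverse-polynomial distance apart, that a network with two hidden layers and polynomially many nodes solves exactly. Every weighted vote of hyperplane trees that solves it has more than $2^{d^{1/20}}$ leaves. No restriction is placed on the depth of the trees, on the splits, or on the real numbers in the leaves. The proof rests on two structural results. First, a forest with $s$ leaves whose output is bounded can be rewritten with bounded leaf values and $s^{O(\log s)}$ leaves, in every dimension. Second, many adaptive questions about unions of polytopes can be answered consistently on a convex set that contains a large cube.

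**Keywords:** Neural Networks, Trees with Hyperplanes, Boosting, Lower Bounds

## 1. Introduction

Neural networks and decision trees are two of the main model classes in supervised learning. Networks build a prediction by composing simple functions. Trees divide the input space into regions and attach a prediction to each. Bertsimas and Dunn (2017) made it practical to optimize classification trees with hyperplane splits (OCT-Hs), whose regions are polyhedra.

Bertsimas, Mazumder and Sobiesk (2018) compared the two classes. They transformed feedforward, convolutional and recurrent networks into hyperplane trees with the same training accuracy. They also transformed classification trees into perceptron networks with two hidden layers. The second transformation has linear size, while the first has exponential size. In their experiments, however, small trees did as well as networks. This leaves open whether tree models of reasonable size can always match a network.

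For a single tree the answer is no (Gröger and Turán (1991); see also Bengio et al. (2010)). The strongest tree models, however, are random forests and boosted trees, which classify by the sign of a sum of trees. With hyperplane splits, such sums include every perceptron network with one hidden layer. We know of three approaches to lower bounds for weighted sums.

- **Counting oscillations.** Telgarsky (2016) separates deep networks from boosted trees using a function with exponentially many sign changes along a line. Against networks of fixed depth and polynomial size, this gives only polynomial bounds.
- **Bounding correlations.** One shows that each summand is nearly orthogonal to the target (Hajnal et al. (1993), Daniely (2017)). This requires a bound on the coefficients.
- **Using the structure of ridge functions.** Eldan and Shamir (2016) allow arbitrary coefficients in regression, and Forster et al. (2001) allow them in the top gate of a threshold circuit. Both need each summand to depend on one linear form, whereas a leaf may depend on exponentially many.

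In the positive direction, Cattaneo et al. (2022) show that hyperplane trees approximate sums of ridge functions well. Kumar (2026) studies the reverse problem of approximating trees by shallow networks.

In this paper, we prove an exponential lower bound for the sign of an arbitrary real combination of hyperplane trees.

**Theorem 1** *For every sufficiently large $d$ there is a finite training set in $[0,1]^d$, whose two classes are at distance $d^{-O(1)}$ from each other, such that:*

1. *A perceptron network with two hidden layers and $d^{O(1)}$ nodes classifies it without error.*
2. *Every forest of hyperplane trees with at most $2^{d^{1/20}}$ leaves misclassifies one of its points.*

### Contributions

Table 1 lists the results. The leaf values of the given forest are unrestricted in all of them.

| Given | Conclusion | Section |
|---|---|---|
| Forest with $s$ leaves and output in $[-1,1]$ | Equals a forest with $s^{O(\log s)}$ leaves and leaf values in $[-1,1]$ | 3 |
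| Regression forest with $2^{d^{1/3}/4}$ leaves | Cannot uniformly approximate a radial wave | 4 |
| $d^{1/6}$ adaptive questions about unions of polytopes | Can be answered consistently on a large cube | 5 |
| Classification forest with $2^{d^{1/20}}$ leaves | Cannot classify concentric shells | 6 |

Table 1: Summary of results.

These results matter for two reasons.

1. The exponential cost of passing from networks to trees already occurs for two hidden layers and separated classes. No method of combining trees by a weighted vote avoids it.
2. They give tools for the two difficulties that large coefficients create. Large terms may cancel, which Section 3 addresses. A classifier's output may also vary enormously in magnitude from place to place, which Sections 5 and 6 address.

Section 2 defines the models, Sections 3 to 6 contain the proofs, and Section 7 concludes. Throughout, $d$ is sufficiently large. We have not optimized the exponents.

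## 2. Mathematical Formulation of Forests and the Shell Problem

In this section, we define forests, describe the hard problem, and state two facts from convex geometry.

### 2.1 Forests and Step Functions

A *hyperplane tree* is a binary tree with a test $w^Tx+b<0$ at each split and a real number at each leaf. A *forest* $F$ is a sum of such trees, and it classifies $x$ by the sign of $F(x)$.

A *flat* is an affine subspace. A *step function of order $s$* on a flat $A$ is a sum
$$G=\sum_i c_i\,1_{K_i}$$
of at most $s$ terms, together with at most $s$ distinct hyperplanes of $A$. Each $K_i$ is the intersection of a specified set of closed *sides* of these hyperplanes. A forest with $s$ leaves is a step function of order $s$.

We ignore values on the hyperplanes. Thus identities hold almost everywhere in $A$, and $\|G\|_Q$ is the essential supremum of $|G|$ on $Q$. The two one-sided limits $G^+,G^-$ on a hyperplane are step functions of order $s$. So is the restriction of $G$ to a flat contained in none of its hyperplanes. Volumes are taken within the flat under discussion, and a zero-dimensional flat has volume $1$.

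### 2.2 The Shell Problem

Let $\omega=d^{140}$ and
$$X=\{x\in(0,1)^d:\ |\cos(\omega\|x\|^2)|>1/2\},\qquad y(x)=\operatorname{sign}\cos(\omega\|x\|^2).$$
The two classes are alternating concentric shells, at distance at least $1/(2\omega\sqrt d)$ from each other.

The following perceptron network computes $y$ on $X$. Let $N=2\omega d$.

- The first hidden layer has the nodes $1\{x_i\ge\sqrt{n/N}\}$ for $1\le i\le d$ and $1\le n\le N$. Let $u$ be $\omega/N$ times their sum. Then $|u-\omega\|x\|^2|\le 1/2<\pi/6$, so $\cos u$ has sign $y(x)$ on $X$.
- The second hidden layer has the nodes $z_n=1\{u\ge(n-\frac12)\pi\}$ for $1\le n\le\omega d$.
- The output is $1+2\sum_n(-1)^nz_n$.

### 2.3 Facts from Convex Geometry

- **John (1948).** Every nonempty compact convex set $P\subset\mathbb R^d$ satisfies $c+E\subseteq P\subseteq c+dE$ for some point $c$ and some centered, possibly degenerate, ellipsoid $E$. We call $c+E$ its John ellipsoid.
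- **Prékopa (1973).** Integrating a log-concave function over some of its variables gives a log-concave function.

We also use Hölder's inequality in the following form. If a convex set $K$ has width $b$ in some direction, its slices $K_t$ orthogonal to that direction satisfy
$$\int \operatorname{vol}(K_t)^{1-\kappa}\,dt\le b^{\kappa}\operatorname{vol}(K)^{1-\kappa},\qquad 0<\kappa<1. \tag{1}$$

## 3. Transforming a Forest into a Forest with Small Leaf Values

In this section, we show that cancellation between large leaf values can always be removed. Let $h=\lfloor\log_{3/2}s\rfloor+1$.

**Theorem 2** *Let $G$ be a step function of order $s$ on a flat $A$, and let $Q$ be a full-dimensional polytope in $A$. On $Q$ we can write $G=\sum_n c_n1_{P_n}$ with at most $(2s+1)^h$ terms, where $|c_n|\le2^h\|G\|_Q$ and each $P_n$ is an intersection of at most $h(2s+1)$ halfspaces.*

**Proof** We first build a *decomposition tree*, which is used again in Section 6. Each node $a$ has a polytope $Q_a$, full-dimensional in some flat, and a step function $G_a$ on that flat. The root is $(Q,G)$.

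Suppose that $G_a$ has $r\ge1$ terms. Call a side *popular* if more than $r/3$ of the terms use it. Let $S_1,\dots,S_p$ be the popular sides, and define the *core*
$$C_a=Q_a\cap S_1\cap\dots\cap S_p.$$
A core with empty interior is regarded as empty. The node has two kinds of children.

- There is an *outer child* for each $i\le p$. Its polytope is the closure of $(Q_a\cap S_1\cap\dots\cap S_{i-1})\setminus S_i$. Its function is $G_a$ without the terms that use $S_i$, since these vanish there.
- There is a *jump child* for each hyperplane $H$ of $G_a$ that meets the interior of $C_a$. Its polytope is $C_a\cap H$, and its function is $J_H=G_a^+-G_a^-$. Terms that use neither side of $H$ cancel, and neither side of $H$ is popular.

We omit children with no terms or no volume. Every child has at most $2r/3$ terms, and there are at most $2s$ children. Hence all nodes have depth less than $h$.

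We now prove the statement for each node, with $h$ replaced by the number of levels in its subtree. On the polytope of an outer child, take that child's representation and intersect each polyhedron with the at most $2s$ halfspaces that define the child within $Q_a$.

For the core, fix an interior point $z$ on none of the hyperplanes. For almost every $x\in C_a$, the segment from $z$ to $x$ stays in $C_a$ and crosses the hyperplanes one at a time. Writing $x_H$ for the crossing points, we have
$$G_a(x)=G_a(z)+\sum_H\pm\,1\{H\text{ separates }z\text{ from }x\}\,J_H(x_H), \tag{2}$$
where each sign depends only on $H$ and $z$.

Substitute the representation of $J_H$, noting that $\|J_H\|_{C_a\cap H}\le2\|G_a\|_{Q_a}$. For a polyhedron $P\subseteq H$, the set of $x$ beyond $H$ with $x_H\in P$ is a polyhedron with at most one more inequality than $P$. Finally, intersect every term with the popular sides.

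Each level therefore multiplies the bound on the number of terms by $2s+1$, doubles the bound on the coefficients, and adds at most $2s+1$ inequalities. ■

We note two points.

1. The indicator of an intersection of $M$ halfspaces is a tree with $M+1$ leaves. Splitting each coefficient into $2^h$ equal parts gives the first row of Table 1.
2. The popular/unpopular dichotomy is in the spirit of the clique versus independent set protocol of Yannakakis (1991). Quasi-polynomial bounds of a similar flavor are known for inclusion–exclusion formulas (Goaoc et al. (2015)) and for sparse polynomials of Boolean functions (Knop et al. (2021)).

## 4. Regression Forests and Neural Networks

In this section, we show that a small forest is nearly orthogonal to a radial wave, relative to the size of its output. We begin with one leaf.

**Lemma 3** *Let $K\subset\mathbb R^k$, $k\le d$, be a polytope of diameter at most $d$ defined by at most $M$ inequalities, where $M\ge4$. Let $\kappa=1/\log_2M$ and $\theta\ge(64d)^2$. Then*
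$$\Big|\int_Ke^{i\theta\|x\|^2}dx\Big|\le2^{-\kappa k}\operatorname{vol}(K)^{1-\kappa}.$$

**Proof** We use induction on $k$, the case $k=0$ being trivial. On any flat, $\|x\|^2$ is a constant plus the squared norm in suitable orthonormal coordinates, so the inductive hypothesis applies to slices.

If $K$ has width at most $1/2$ in some direction, slice orthogonally to that direction and apply (1).

Otherwise $K-K$ contains a ball of radius $1/2$, so $K$ has a chord of length at least $1/2$ parallel to the first axis. Let $K'$ be the projection of $K$ along this axis. Chord length is concave on $K'$, so $\operatorname{vol}(K')\le2k\operatorname{vol}(K)$.

The function $I(t)=\int_0^te^{i\theta u^2}du$ satisfies $|I|\le2\theta^{-1/2}$, as one sees by integrating by parts beyond $|u|=\theta^{-1/2}$. This settles the case $k=1$.

For $k\ge2$, integrate out the first coordinate. The result is a signed sum of at most $M$ integrals
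$$\int_{P}I(L(x'))\,e^{i\theta\|x'\|^2}dx',$$
where $P$ is the projection of a facet and $L$ is affine. The sets $P$ have total volume $2\operatorname{vol}(K')\le4d\operatorname{vol}(K)$.

Slice each $P$ by hyperplanes on which $L$ is constant. By induction and (1), its integral has modulus at most $2\theta^{-1/2}2^{-\kappa(k-2)}d^\kappa\operatorname{vol}(P)^{1-\kappa}$. By Hölder's inequality and $M^\kappa=2$, the sum is at most
$$2\theta^{-1/2}\,2^{-\kappa(k-2)}d^\kappa\cdot2\,(4d\operatorname{vol}K)^{1-\kappa}\le64d\,\theta^{-1/2}\,2^{-\kappa k}\operatorname{vol}(K)^{1-\kappa}.\qquad■$$

**Theorem 4** *Let $B\subset\mathbb R^d$ be a cube of side $\eta$ and dimension $k\ge d/2$, and let $|\theta|\eta^2\ge(64d)^2$. Every step function $G$ of order $s\le2^{d^{1/3}/4}$ on the flat of $B$ satisfies*
$$\big|\mathbb E_{x\in B}\,G(x)e^{i\theta\|x\|^2}\big|\le2^{-d^{2/3}}\|G\|_B .$$

**Proof** By conjugation we may take $\theta>0$. Rescale $B$ to a unit cube and apply Theorem 2. The absolute values of the coefficients sum to at most $(4s+2)^h\|G\|_B\le2^{d^{2/3}/2}\|G\|_B$.

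Each $P_n\cap B$ has at most $M=h(2s+1)+2d$ inequalities, and $\log_2M\le(\frac14+o(1))d^{1/3}$. By Lemma 3, each of the integrals has modulus at most $2^{-(2-o(1))d^{2/3}}$. ■

For example, let $f(x)=\cos(\omega\|x\|^2)$ on $[0,1]^d$. The network of Section 2.2, with finer thresholds and suitable output weights, approximates $f$ uniformly to within $1/d$. By Theorem 4, every forest $F$ with at most $2^{d^{1/3}/4}$ leaves has
$$\mathbb E\,(F-f)^2\ \ge\ \tfrac12-o(1)-2^{1-d^{2/3}}\|F\|_{[0,1]^d}.$$
In particular, no such forest is uniformly within $0.7$ of $f$.

## 5. Finding a Large Convex Region

Theorem 4 does not yet apply to classification, because a correct classifier may be much larger on a small set than elsewhere. We need a cube on which its typical and largest values are comparable. In this section, we prove the geometric statement that finds one.

Let $\ell=\lceil3d^{1/10}\rceil$. Fix a family $\mathcal Q$ of at most $2^\ell$ closed polytopes in $[0,1]^d$, each defined by at most $2^\ell$ inequalities. Consider the following game.

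- A *position* is a nonempty compact convex set. The first position is $[0,1]^d$.
- In each round a questioner, who sees the history, names a subfamily of $\mathcal Q$.
- A responder moves to a position inside the current one that is either disjoint from all the named polytopes or contained in one of them.

The game is a geometric analogue of the adversary arguments used for decision lists of rectangles (Impagliazzo and Williams (2010)).

**Theorem 5** *For every strategy of the questioner, there is a play of $\lfloor d^{1/6}\rfloor$ rounds whose last position contains a cube of side $d^{-62}$ and dimension at least $d/2$.*

The responder cannot afford to shrink the position in all directions in every round. Instead we run many plays at once, in small regions spread over the cube, and pay for each round with a few dimensions. A density increment argument controls the cost. We set
$$\alpha=\frac1{4\ell^2},\quad\beta=2^{-\ell-2},\quad D=5\ell^3,\quad\lambda=26D\log_2d,$$
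$$\sigma=d^{-60},\quad\delta=d^2\sigma,\quad\varepsilon=d^{-20}\sigma .$$

### 5.1 Configurations and Their Potential

The *centers* are the points $x$ of the grid $(\sigma/d)\mathbb Z^d$ in $[d\sigma,1-d\sigma]^d$. A *configuration* consists of:

- A flat $A$ of some dimension $k$, and a compact convex set $\Phi\subseteq A\cap[0,1]^d$.
- For each center $x$ in some nonempty set, a polytope $R_x\subseteq\Phi\cap(x+[-d\sigma,d\sigma]^d)$ of positive volume in $A$, called a *piece*.
- A *dictionary* of linear functionals, such that every piece is cut out of $A$ by upper and lower bounds on them.

Balls and widths are taken in $A$, and $B(\rho)$ is the centered ball of radius $\rho$. Every piece has diameter at most $\delta$.

Let $g_x(z)=\exp(-\pi\|z-x\|^2/\sigma^2)$. Within distance $\sigma$ of $R_x$,
$$\text{a move of length at most }d^{-3}\sigma\text{ changes }g_x\text{ by a factor of at most }2. \tag{3}$$
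For $Y\subseteq A$ let $\mu_x(Y)=\sigma^{-k}\int_Yg_x$, and let $w_x=\mu_x(A)=\exp(-\pi\operatorname{dist}(x,A)^2/\sigma^2)$. Define
$$Z=\sum_x\frac{\mu_x(R_x)^{1+\lambda}}{w_x^{\lambda}},\qquad\Psi=\frac{\sigma^k\,d^{3\alpha k}\,Z}{\operatorname{vol}(\Phi)^{1-\alpha}} .$$
We call $\Psi$ the *potential*. The *weight* of a piece is its share of the sum $Z$. For convex $P\subseteq\Phi$, let $\nu(P)$ be the total weight of the pieces contained in $P$, and let $v(P)=\operatorname{vol}(P)/\operatorname{vol}(\Phi)$.

Comparing sums with integrals in each coordinate gives $\sum_xg_x\le(d+1)^d\le3d^d$. Since $\mu_x(R_x)\le w_x$, we have $Z\le\sum_x\mu_x(R_x)\le3d^d\sigma^{-k}\operatorname{vol}(\Phi)$. Since also $\operatorname{vol}(\Phi)\le d^k$,
$$\Psi\le3d^d\,d^{4\alpha k}. \tag{4}$$

The initial configuration has $\Phi=[0,1]^d$ and $R_x=x+[-d\sigma,d\sigma]^d$ for every center. Its dictionary consists of the $d$ coordinates. There are $(1-o(1))(d/\sigma)^d$ centers, each with $\mu_x(R_x)\ge1-de^{-d^2}$, and $\lambda\le d$. Its potential is therefore
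$$\Psi_0\ge\tfrac12d^d\,d^{3\alpha d}. \tag{5}$$

### 5.2 Stable Configurations

A *refinement* passes to a flat $A'\subseteq A$ and a compact convex set $\Phi'\subseteq\Phi\cap A'$. It keeps some of the sets $R_x\cap A'$ that lie in $\Phi'$ and have positive volume in $A'$. The dictionary does not change.

A configuration is *stable* if no refinement multiplies $\Psi$ by more than $2^\alpha$. Refinement is transitive and $\Psi$ is bounded, so every configuration has a stable refinement with no smaller potential.

**Lemma 6** *A stable configuration with $k\ge1$ and a dictionary of size at most $d^{25D}$ has the following properties.*

1. *$\nu(P)\le2v(P)^{1-\alpha}$ for every compact convex $P\subseteq\Phi$.*
2. *$\Phi$ contains a ball of radius $d^{-5}$.*
3. *The pieces that contain a ball of radius $d^{-2}\sigma$, which we call fat, have total weight at least $3/4$.*

**Proof** Part 1 follows by refining to $\Phi'=P$.

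For the other parts, fix a direction in $A$. Let $b$ and $b_x$ be the widths of $\Phi$ and $R_x$ in that direction. Consider the refinements given by the orthogonal slices, and mark their quantities with the offset $t$.

We have $\int\mu_{x,t}(R_{x,t})\,dt/\sigma=\mu_x(R_x)$. The integral of $w_{x,t}\,dt/\sigma$ over the offsets that meet $R_x$ is at most $w_x\min(1,b_x/\sigma)$. Hölder's inequality gives
$$\int Z_t\,\frac{dt}\sigma\ge\Gamma Z,$$
where $\Gamma$ is the weighted average of $\max(1,\sigma/b_x)^\lambda$ over the pieces. By (1), some slice has potential at least $\Gamma(d^3b)^{-\alpha}\Psi$. Stability therefore implies
$$1\le\Gamma\le(2d^3b)^\alpha\le2 .$$
Thus $b\ge d^{-3}/2$ in every direction, and part 2 follows from John's theorem.

The same inequality shows that the pieces with $b_x\le\sigma/2$ have weight at most $2^{1-\lambda}=2d^{-26D}$. Hence pieces of total weight at least $3/4$ have width greater than $\sigma/2$ along every dictionary functional that is nonconstant on $A$. The center of the John ellipsoid of such a piece is at distance at least $\sigma/(4d)$ from each of its facet hyperplanes. ■

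For the rest of this subsection and the next, fix a configuration as in Lemma 6.

Let $\Phi'$ be a section of $\Phi$ of codimension $j\ge1$. By part 2, $\Phi$ contains a translate of $(1-\frac1d)\Phi'+B(d^{-6})$. Hence
$$\operatorname{vol}(\Phi')\le\frac{e\operatorname{vol}(\Phi)}{\operatorname{vol}_j(\text{ball of radius }d^{-6})}\le d^{8j}\operatorname{vol}(\Phi). \tag{6}$$

Call a semi-axis of a John ellipsoid in $A$ *short* if its length, possibly zero, is less than $d^{-10}$. Call it *long* otherwise. If $P\subseteq\Phi$ has $j$ short axes, then the projection of $P+B(\delta)$ onto their span lies in a ball of radius $2d^{-9}$. The first inequality in (6) gives
$$v\big((P+B(\delta))\cap\Phi\big)\le2^{-j}. \tag{7}$$

### 5.3 Polytopes Are Locally Close to Cylinders

Fix $Q\in\mathcal Q$, and replace it by $Q\cap A$. A piece $R$ is *regular for $Q$ along a subspace $W$* of directions in $A$ if
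$$\operatorname{dist}(z+u,Q)\le\varepsilon/2\qquad\text{for all }z\in R\cap Q\text{ and }u\in W\text{ with }\|u\|\le\delta .$$

**Lemma 7** *If the pieces meeting $Q$ have total weight at least $\beta$, then $Q\cap\Phi$ has at most $3\ell$ short axes. In any case, there is a list of at most $2^{2D}$ subspaces of codimension at most $D$, such that the pieces that meet $Q$ and are regular along none of them have total weight less than $\beta$.*

**Proof** We may assume that the pieces meeting $Q$ have weight at least $\beta$. Let $P=Q\cap\Phi$ have $j$ short axes. These pieces lie in $P+B(\delta)$, so Lemma 6 and (7) give $\beta\le2\cdot2^{-j(1-\alpha)}$. Hence $j\le3\ell$.

*Step 1: thickening $Q$.* Place the origin at the center of the John ellipsoid of $P$. Let $\square$ be the cube $[-d^5\delta,d^5\delta]^j$ in the span of the short axes, and put
$$Q^+=(1+d^{15}\delta)\,Q+\square .$$
Then $P+B(d^5\delta)\subseteq Q^+\subseteq Q+B(d^{16}\delta)$.

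The polytope $Q^+$ is obtained by eliminating $j$ variables from at most $2^\ell+2j$ inequalities. Each extreme nonnegative combination that eliminates them is determined by its support, which has size at most $j+1$. So $Q^+$ has at most $(2^\ell+2j)^{j+1}\le2^{1/\alpha}$ facets.

*Step 2: choosing a subspace.* Let $\mathcal B$ be any family of pieces meeting $Q$ with total weight at least $\beta$. Let $\nu_{\mathcal B}$ be defined like $\nu$, but counting only these pieces. Among the convex hulls of nonempty subfamilies of $\mathcal B$, choose $P'$ to maximize
$$\nu_{\mathcal B}(P')/v(P')^{1-2\alpha}.$$
Then $P'$ maximizes this ratio among all convex subsets of $\Phi$, and
$$\beta\,v(P')^{1-2\alpha}\le\nu_{\mathcal B}(P')\le2v(P')^{1-\alpha}.$$
Thus $v(P')\ge(\beta/2)^{1/\alpha}\ge2^{-D}$. By (7), the span $W$ of the long axes of $P'$ has codimension at most $D$.

We will show that pieces carrying at least half of $\nu_{\mathcal B}(P')$ are regular along $W$. Their weight is at least $\beta2^{-D-1}\ge2^{-2D}$, so removing them and repeating proves the lemma.

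Let $c'$ be the center of the John ellipsoid of $P'$. For each facet $i$ of $Q^+$, let $n_i$ be the affine function that vanishes on the facet and equals $1$ at $c'$. Since $P'\subseteq P+B(\delta)$, every point of $P'$ is at distance at least $d^4\delta$ from the boundary of $Q^+$. So $n_i>0$ on $P'$, and $n_i$ varies by at most $d^{-4}$ on a piece.

*Step 3: pieces away from the facets are regular.* Suppose that a piece $R$ has a point $z_0$ with $n_i(z_0)\ge d^{-4}$ for all $i$. The set $Q^+$ contains the disc of radius $d^{-10}$ around $c'$ parallel to $W$. It therefore contains the parallel disc of radius $d^{-14}$ around $z_0$.

Let $z\in R\cap Q$, let $u\in W$ with $\|u\|\le\delta$, and put $t=d^{14}\delta$. The point $z+u/t$ is within $2d^{16}\delta$ of $Q$. By convexity,
$$z+u=(1-t)z+t(z+u/t)$$
is within $2d^{30}\delta^2\le\varepsilon/2$ of $Q$. So $R$ is regular along $W$.

*Step 4: the other pieces carry less than half of the weight.* We partition $P'$ by exponential clocks, as in Buchbinder et al. (2013). Let $r_i(z)=\exp(-d^4n_i(z))$, let $\xi_i$ be independent standard exponential variables, and define
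$$P_i'=\{z\in P':\ n_i(z)\le d^{-2},\ \ \xi_i/r_i(z)\le\xi_{i'}/r_{i'}(z)\text{ for all }i'\}.$$
These sets are convex, and almost surely have disjoint interiors. They miss the copy of $P'$ contracted toward $c'$ by the factor $1-d^{-2}$, so their total volume is at most $\operatorname{vol}(P')/d$. The choice of $P'$ and Hölder's inequality give
$$\sum_i\nu_{\mathcal B}(P_i')\le\nu_{\mathcal B}(P')\,(2^{1/\alpha})^{2\alpha}\,d^{-(1-2\alpha)}\le\frac4{\sqrt d}\,\nu_{\mathcal B}(P'). \tag{8}$$

Now let $R\subseteq P'$ be a piece to which Step 3 does not apply, and fix $z_0\in R$. Each $r_i$ varies by a factor of at most $e$ on $R$. Hence $i$ minimizes $\xi_i/r_i(z)$ at every $z\in R$ with probability at least
$$e^{-2}\,\frac{r_i(z_0)}{\sum_{i'}r_{i'}(z_0)}.$$
Some index has $r_i(z_0)\ge1/e$, while the indices with $n_i(z_0)>d^{-2}/2$ have total rate at most $2^{1/\alpha}e^{-d^2/2}=o(1)$. So $R$ lies in one of the sets $P_i'$ with probability at least $1/8$.

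If such pieces carried half of $\nu_{\mathcal B}(P')$, the left side of (8) would have expectation at least $\nu_{\mathcal B}(P')/16$. This is a contradiction. ■

### 5.4 Playing One Round

**Lemma 8** *Take a configuration as in Lemma 6, and a subfamily $\mathcal F_x\subseteq\mathcal Q$ for each piece. There is a new configuration in which every piece $R_x'$ lies in $R_x$ and is either disjoint from all members of $\mathcal F_x$ or contained in one of them. Its potential is at least $d^{-27D\lambda}\Psi$, and its dictionary has at most $d^{24D}$ new elements.*

**Proof** Intersect all members of $\mathcal Q$ with $A$. Call a piece *good* if it is fat and, for every $Q$ that it meets, regular along a subspace on the list of $Q$. By Lemmas 6 and 7, the good pieces have weight at least $3/4-2^\ell\beta=1/2$.

For a good piece $R$, with measure $\mu$, contract $R$ by the factor $1-d^{-5}$ toward the center of its ball, and call the result $R^-$. Using (3),
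$$R^-+B(d^{-7}\sigma)\subseteq R,\qquad\mu(R^-)\ge\mu(R)/3 . \tag{9}$$
Let $N(R,Q)$ be the set of points of $A$ within $\varepsilon$ of both $R^-$ and $Q$. Say that $Q$ is *heavy* for $R$ if $\mu(N(R,Q))\ge d^{-25D}\mu(R)$.

*Case 1: good pieces of total weight at least $1/4$ have no heavy member in their families.*

Take such a piece $R=R_x$ and a polytope $Q\in\mathcal F_x$ that meets it. Let $R$ be regular along $W$. Let $\Pi$ be the orthogonal projection onto the complement $W^\perp$, which has dimension $j\le D$.

The image under $\Pi$ of the restriction of $\mu$ to $R^-$ has a log-concave density. Let $Y$ be the convex set where this density is at least $2\beta\mu(R^-)\delta^{-j}$. Since $\Pi R$ has volume at most $\delta^j$, the mass outside $Y$ is at most $2\beta\mu(R^-)$.

We claim that $Y$ is at distance at least $\varepsilon/4$ from $\Pi(R\cap Q)$. Otherwise, by regularity, the fiber of $R^-$ over some point of $Y$ lies within $3\varepsilon/4$ of $Q$. Adding to this fiber a cube of side $\varepsilon/(4d)$ in $W^\perp$ gives a subset of $N(R,Q)$. By (3) its measure is at least
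$$\beta\mu(R^-)\Big(\frac{\varepsilon}{4d\delta}\Big)^j\ge d^{-25D}\mu(R).$$
This would make $Q$ heavy, so the claim holds.

Some unit vector of $W^\perp$ therefore separates $Y$ from $\Pi(R\cap Q)$ with a gap of $\varepsilon/4$. For each listed subspace, fix an $\varepsilon/(8\delta)$-net of the unit sphere of its complement, of size at most $d^{23D}$. Both sets lie in $\Pi R$, which has diameter at most $\delta$, so the nearest net vector still separates them strictly. This gives a closed halfspace that misses $R\cap Q$ and removes at most a fraction $2\beta$ of $\mu(R^-)$.

Let $R_x'$ be the intersection of $R^-$ with these halfspaces, over all such $Q$. It misses every member of $\mathcal F_x$, and $\mu(R'_x)\ge\mu(R)/6$. Keep $A$ and $\Phi$, and discard the other pieces. The potential is at least $\frac146^{-1-\lambda}\Psi$. The nets add at most $2^\ell\,2^{2D}d^{23D}\le d^{24D}$ functionals.

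*Case 2: good pieces of total weight at least $1/4$ have a heavy member in their families.*

Then a single $Q$ is such a member for pieces of total weight at least $\beta$. Discard the others. The remaining pieces meet $Q$ by (9), so $P=Q\cap\Phi$ has $j\le3\ell$ short axes.

Place the origin so that $E\subseteq P\subseteq dE$, where $E$ is the John ellipsoid. Let $V$ be the span of the short axes, let $E_V=E\cap V$, and let $\Pi$ now be the projection onto $V^\perp$. Choose $\zeta$ uniformly in $dE_V$, and set
$$A'=\zeta+V^\perp,\qquad\Phi'=\Phi\cap A',\qquad R_x'=R_x\cap Q\cap A'.$$

Fix a remaining piece $R=R_x$, and put $N=N(R,Q)$ and $t=2d^{10}\varepsilon$. For $u\in\Pi N$, let $g^*(u)$ be the maximum of $g_x$ on the fiber of $N$ over $u$. Write a maximizer as $z+b$, with $z\in Q$ and $\|b\|\le\varepsilon$. By (9), $z\in R\cap Q\subseteq P$.

For every $e\in E_V$, the point
$$(1-t)(z+\Pi b)+\tfrac t2e=(1-t)z+t\Big(\tfrac{1-t}t\,\Pi b+\tfrac12e\Big)$$
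lies in $P$, because the expression in the last parentheses lies in $E$. It is within $td$ of $z$, so it lies in $R$ by (9), and there $g_x\ge g^*(u)/2$ by (3). Its projection under $\Pi$ is $(1-t)u$.

As $e$ varies, the components of these points in $V$ fill a translate of $\frac t2E_V$ inside $dE_V$. So $A'$ contains one of them with probability at least $(t/2d)^j$.

We have $\int_Ng_x\le(2\delta)^j\int g^*(u)\,du$ and $(1-t)^d\ge1/2$. Integrating over $u$ shows that the new measure $\mu'$ satisfies
$$\mathbb E\,\mu'(R_x')\ge\frac14\Big(\frac{t\sigma}{4d\delta}\Big)^j\mu(N)\ge d^{-26D}\mu(R).$$
Passing to a subflat does not increase $w_x$. By Jensen's inequality, some $\zeta$ therefore gives $Z'\ge\beta d^{-26D(1+\lambda)}Z$. Fix this $\zeta$ and discard the pieces of zero volume.

By (6), the other factors of the potential lose at most $d^{9j}$. The new potential is thus at least $d^{-27D\lambda}\Psi$. The dictionary gains only the functionals defining $Q$. ■

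**Proof of Theorem 5** Start a separate play for each center of the initial configuration. In each round, pass to a stable refinement and let $\mathcal F_x$ be the next question in the play of $x$. Apply Lemma 8 and answer with $R_x'$. Plays whose pieces are discarded are abandoned.

After $q\le d^{1/6}$ rounds the dictionary has size at most $d+qd^{24D}\le d^{25D}$. Moreover,
$$27qD\lambda/\alpha=O(d^{29/30}\log d)=o(d).$$
By (5) the potential therefore stays above $3d^dd^{2\alpha d}$. By (4), $k\ge d/2$ throughout.

After the last round, refine once more and take a fat piece. It lies in the last position of its play and contains a $k$-dimensional ball of radius $d^{-2}\sigma=d^{-62}$. In fact, the proof of Lemma 6 gives such a piece with a ball of radius $\sigma/(4d)$, and that ball contains a cube of side $d^{-62}$. ■

## 6. Classification Forests and Neural Networks

In this section, we combine the decomposition tree with the game.

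**Theorem 9** *No step function $F$ of order $s\le2^{d^{1/20}}$ satisfies $y(x)F(x)>0$ almost everywhere on $X$.*

**Proof** Suppose that $F$ does. Build the decomposition tree of Section 3 with root $([0,1]^d,F)$, and let $\mathcal Q$ be the family of its cores. There are at most $(2s+1)^h\le2^\ell$ cores, each defined by at most $2d+2s\le2^\ell$ inequalities.

*Step 1: values near a position.* Let $R$ be a position and $a$ a node. A number is a *value of $a$ near $R$* if, in every neighborhood of $R$, the function $G_a$ takes it on a subset of $Q_a$ of positive volume. *Core values* are defined in the same way, with $C_a$ in place of $Q_a$.

Core values exist exactly when $C_a$ meets $R$, and shrinking $R$ can only remove values. Since there are finitely many values, some open convex neighborhood $U$ of $R$ exhibits no others, at any node.

Joining generic points of $U\cap C_a$ by a segment, as in (2), gives the following fact.

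$(*)$ Two core values of $a$ near $R$ differ by a signed sum of at most $s$ values near $R$ of its jump children.

*Step 2: the questioner's strategy.* The questioner keeps a number $T$, initially $0$, and treats the depths $i=h-1,\dots,0$ in turn. After depth $i$ has been treated, the position $R$ satisfies:

- (I) Every value near $R$ of a node of depth $i$ has modulus at most $(s+1)^{h-i}T$.
- (II) Either $T=0$, or $R$ lies in the core of a node whose core values near $R$ all have modulus at least $T$.

To treat depth $i$, take the nodes of that depth whose cores meet the current position. Give each a *priority*, equal to the least modulus of its core values near that position. List the cores by decreasing priority, and append $[0,1]^d$ with priority $0$.

The questioner now runs a binary search, naming an initial segment of the list in each round. After at most $\ell+1$ rounds, the position lies in one listed set and misses all earlier ones. If the priority of that set exceeds $T$, it becomes the new $T$.

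This preserves (II). For (I), a nonzero value of a node of depth $i$ is either a value of an outer child or a core value. Values of outer children are bounded by (I) at depth $i+1$. A core that still meets the position had priority at most $T$. By $(*)$, applied at the start of this search, its values have modulus at most
$$T+s(s+1)^{h-i-1}T\le(s+1)^{h-i}T.$$

The strategy uses at most $h(\ell+1)=O(d^{3/20})$ rounds, which we pad with empty questions. By Theorem 5, some play ends in a position $R$ containing a cube $B$ of side $d^{-62}$ and dimension at least $d/2$.

*Step 3: a test function.* Let
$$\psi(x)=y(x)\max\big(|\cos(\omega\|x\|^2)|-\tfrac12,\ 0\big).$$
As functions of $\omega\|x\|^2$, both $\psi$ and $|\psi|$ are $2\pi$-periodic and $1$-Lipschitz. By Cauchy–Schwarz and Parseval, their nonconstant Fourier coefficients have absolute sum at most $\pi/\sqrt3<2$. The mean of $\psi$ is $0$, and the mean of $|\psi|$ is $\sqrt3/\pi-1/3>0.21$.

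Let $B'$ be any cube of dimension at least $d/2$ and side at least $d^{-63}$. Applying Theorem 4 to each harmonic, we obtain
$$\mathbb E_{B'}|\psi|\ge\tfrac15,\qquad|\mathbb E_{B'}\,G\psi|\le2^{1-d^{2/3}}\|G\|_{B'} \tag{10}$$
for every step function $G$ of order $s$ on its flat.

In particular, every neighborhood of $B$ meets $X$. So $F$ has a nonzero value near $R$, and $T>0$ by (I). Let $a$ be the node given by (II).

*Step 4: the contradiction.* Call an iterated one-sided limit of $F$ a *trace*. Each jump child takes a difference of two one-sided limits. Hence, on $Q_a$,
$$G_a=\sum_n\pm F_n$$
for at most $2^h$ traces $F_n$. Each is a step function of order $s$.

Each value of a trace at a point is taken by $F$ on open sets arbitrarily close to that point. Let $U$ be the neighborhood from Step 1 for the last position. On $U\cap(0,1)^d$ we therefore have
$$|F_n|\le(s+1)^hT,\qquad F_n\psi=|F_n|\,|\psi|.$$

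Contract $B$ slightly toward a generic point of the relative interior of $C_a$. The resulting cube $B'$ lies in $U$ and in that relative interior, and hence in $(0,1)^d$. It is contained in none of the hyperplanes of $G_a$ or of the traces. By (II), $|G_a|\ge T$ almost everywhere on $B'$. Now (10) gives
$$\frac T5\le\mathbb E_{B'}|G_a||\psi|\le\sum_n\mathbb E_{B'}F_n\psi\le2^h\,2^{1-d^{2/3}}(s+1)^h\,T .$$
Since $(2s+2)^h=2^{O(d^{1/10})}$ and $T>0$, this is impossible. ■

**Proof of Theorem 1** Enumerate the rational points $x_1,x_2,\dots$ of $X$, with labels $y(x_n)$. The network of Section 2.2 classifies all of them. Suppose that, for every $n$, some forest with at most $2^{d^{1/20}}$ leaves classifies the first $n$ points correctly.

There are finitely many shapes of such forests. For each shape, there are finitely many ways in which the sign of the output can depend on the outcomes of the splits. Pass to a subsequence in which both are fixed and the normalized coefficients of all splits converge.

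Combine the limiting splits with the leaf values of any one forest in the subsequence. This forest is correct at every $x_n$ off its hyperplanes. Both the forest and $y$ are locally constant on $X$ away from those hyperplanes, so it is correct almost everywhere on $X$. This contradicts Theorem 9. Hence some initial segment of the sequence is the required training set. ■

## 7. Conclusion

Hyperplane trees can reproduce a neural network, but at a cost that ensembles do not remove. A weighted vote of such trees needs $2^{d^{\Omega(1)}}$ leaves to match a polynomial-size network with two hidden layers on separated classes, however its leaf values are chosen.

The classification result concerns zero training error. It gives no bound on the size of the training set and does not exclude forests with a small positive error. It also uses real inputs in an essential way, so it is not a lower bound for Boolean circuits. Bounding the error rate of small forests and finding the correct exponent remain open.

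## References

Y. Bengio, O. Delalleau, and C. Simard. Decision trees do not generalize to new variations. *Computational Intelligence*, 26(4), 2010.

D. Bertsimas and J. Dunn. Optimal classification trees. *Machine Learning*, 106, 2017.

D. Bertsimas, R. Mazumder, and M. Sobiesk. Optimal classification and regression trees with hyperplanes are as powerful as classification and regression neural networks. Manuscript, 2018.

N. Buchbinder, J. Naor, and R. Schwartz. Simplex partitioning via exponential clocks and the multiway cut problem. In *STOC*, 2013.

M. D. Cattaneo, R. Chandak, and J. M. Klusowski. Convergence rates of oblique regression trees for flexible function libraries. arXiv:2210.14429, 2022.

A. Daniely. Depth separation for neural networks. In *COLT*, 2017.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *FSTTCS*, 2001.

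X. Goaoc, J. Matoušek, P. Paták, Z. Safernová, and M. Tancer. Simplifying inclusion–exclusion formulas. *Combinatorics, Probability and Computing*, 24(2), 2015.

H. D. Gröger and G. Turán. On linear decision trees computing Boolean functions. In *ICALP*, 1991.

A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46(2), 1993.

R. Impagliazzo and R. Williams. Communication complexity with synchronized clocks. In *CCC*, 2010.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. In *STOC*, 2021.

A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

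M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.
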